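\documentclass[10pt,pra,letterpaper,twocolumn]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Optimal Variable Fixing for Strongly Regular Graphs with Fixed Smallest Eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A binary search for strongly regular graphs on $N$ vertices can be shortened by fixing adjacency entries that a relabeling can always arrange. The recent QUBO formulations of Osorio \textit{et al.} remove $O(N)$ of the $\binom N2$ edge variables in this way. We ask how many can be removed without losing any isomorphism class. For every fixed integer $m\ge3$ and every realizable primitive parameter set with smallest eigenvalue $-m$ and $N$ large, we prove that the least possible number of free variables is $\Theta\bigl(N^{2-1/m}(\log N)^{1/m}\bigr)$. An explicit pattern of zeros attains this order. The logarithm is the cost of working with exactly $N$ vertices, since a graph that contains all solutions and may have spare vertices needs only $\Theta(N^{2-1/m})$ edges. For a dense family of parameters derived from Hadamard matrices we show, in contrast, that only $O(N^{3/2}\log N)$ variables can be fixed.
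\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A strongly regular graph, or SRG, with parameters $(N,k,\lambda,\mu)$ is a $k$-regular graph on $N$ vertices in which two distinct vertices have $\lambda$ common neighbors when they are adjacent and $\mu$ when they are not \cite{bvm}. A computer search for such graphs meets each solution under up to $N!$ labelings. The simplest remedy is to prescribe part of the adjacency matrix in advance, which also reduces the number of unknowns.

Osorio, Andagana, Gonz\'alez, Czartowski and Goyeneche \cite{source} use this remedy in their treatment of SRGs by quadratic unconstrained binary optimization, or QUBO. They prescribe entries in three rows and call the result a canonically fixed frame. It leaves $\binom N2-O(N)$ edge variables, and their exact formulation adds $\Theta(N^3)$ auxiliary variables of Rosenberg type \cite{rosenberg}. Their Appendix~B argues that fixing more entries would force a case distinction that the parameters do not decide, and their conclusions list further symmetry reduction as an open direction.

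How many variables can relabeling remove? We require that every isomorphism class keep at least one labeling, and we answer the question up to a constant factor when the smallest eigenvalue is a fixed integer $-m\le-3$. For all large realizable primitive parameter sets of this kind, the optimal frame leaves $\Theta(N^{2-1/m}(\log N)^{1/m})$ variables free. Thus almost the whole matrix can be fixed with no case distinction. For Latin square graphs, where $m=3$, the edge variables drop to order $N^{5/3}(\log N)^{1/3}$ and the Rosenberg variables to order $N^{7/3}(\log N)^{2/3}$, and no frame improves either order. We also exhibit dense parameter sets for which the count of Ref.~\cite{source} is optimal up to a factor $1+o(1)$.

The problem belongs to the theory of universal graphs, because the pairs that a frame does not set to zero form a graph containing every solution. Universal graphs have been studied for trees \cite{cg}, for bounded degree \cite{ac}, for bounded degeneracy or density \cite{abl,adj}, and for all graphs with a given number of edges \cite{bds}. Our graphs have degree of order $\sqrt N$, and we know of no earlier bound specific to them. A recurring question in that literature is whether logarithmic factors are needed, and what it costs to forbid spare vertices; see Ref.~\cite{abl}. For our families we prove that forbidding them costs a factor $\Theta((\log N)^{1/m})$.

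Our construction uses tuples of expander vertices as addresses, an idea taken from Refs.~\cite{ac,adj}. Its logarithm resembles that of minimax grid matching \cite{sy}. The lower bound builds a design by a random greedy process and completes it with Keevash's theorems \cite{k1,k2}, as is done when counting designs \cite{k3}. The main additional step is to show that this design defeats all possible embeddings at once.

Section~\ref{sec:frames} defines frames and states the results for fixed smallest eigenvalue. Section~\ref{sec:upper} gives the construction and Sec.~\ref{sec:lower} the matching lower bound. Section~\ref{sec:dense} treats the dense family, and Sec.~\ref{sec:discussion} discusses the scope of the results. Appendix~\ref{app:process} analyzes the greedy process, and Appendix~\ref{app:spare} deals with spare vertices.

\section{Frames and their free variables}
\label{sec:frames}

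\subsection{Lossless frames}

A parameter set $P=(N,k,\lambda,\mu)$ is \emph{realizable} if some SRG has these parameters, and \emph{primitive} if $0<\mu<k$. A \emph{frame} assigns values in $\{0,1\}$ to some of the edge variables $x_{i,j}$ and leaves the others \emph{free}. It is \emph{lossless} for $P$ if every SRG with parameters $P$ has a labeling that agrees with it. Let $\varphi(P)$ be the least number of free variables in a lossless frame. The frames of Ref.~\cite{source} give
\begin{equation}
\varphi(P)\le\tfrac12\bigl(N^2-5N+2k-2\mu+6\bigr),
\end{equation}
with a further saving of order $N$ when $\lambda=0$.

Call a graph \emph{universal} for $P$ if it contains every SRG with parameters $P$ as a subgraph, not necessarily induced. A universal graph on $N$ vertices gives a lossless frame, by setting its non-edges to zero. Conversely, the pairs that a lossless frame does not set to zero form a universal graph on $N$ vertices. If $P$ is realizable, at most $Nk/2$ of these pairs are set to one.

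\subsection{Fixed smallest eigenvalue}

Throughout, $m\ge3$ is a fixed integer and logarithms are natural unless a base is shown. Implied constants, and the meaning of ``large'', depend only on $m$.

\begin{theorem}\label{thm:main}
Let $P$ be realizable and primitive, with smallest eigenvalue $-m$ and $N$ large. Then
\begin{equation}
\varphi(P)=\Theta\bigl(N^{2-1/m}(\log N)^{1/m}\bigr).
\end{equation}
The upper bound is attained by a frame that fixes only zeros, is computable from $N$ and $m$ in time polynomial in $N$, and has $O(N^{1-1/m}(\log N)^{1/m})$ free entries in each row.
\end{theorem}

The exact QUBO of Ref.~\cite{source} has an auxiliary variable for each product $x_{i,\ell}x_{j,\ell}$. When one factor is fixed, this variable can be replaced by zero or by the other factor. The zero-energy states of the reduced QUBO are the SRGs that agree with the frame.

\begin{corollary}\label{cor:aux}
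For $P$ as in Theorem~\ref{thm:main}, the minimum over lossless frames of the number of auxiliary variables left by this substitution is $\Theta(N^{3-2/m}(\log N)^{2/m})$.
\end{corollary}

\begin{proof}
If row $\ell$ has $f_\ell$ free entries, the number is $\sum_\ell\binom{f_\ell}2$. The row bound of Theorem~\ref{thm:main} gives the upper estimate. Convexity and $\sum_\ell f_\ell\ge2\varphi(P)$ give the lower one.
\end{proof}

The logarithm disappears if the solutions may be padded with isolated vertices.

\begin{theorem}\label{thm:spare}
For $P$ as in Theorem~\ref{thm:main}, the least number of edges in a universal graph with any number of vertices is $\Theta(N^{2-1/m})$. This order is attained with $O(N)$ vertices.
\end{theorem}

\subsection{Reduction to designs}

Let $\Gamma$ be either the complete graph on $v$ \emph{points}, the Steiner case, or the complete $m$-partite graph with $v/m$ points in each class, the transversal case. A \emph{clique} will mean a complete subgraph on $m$ points, and a \emph{design} is a partition of the edges of $\Gamma$ into cliques, called \emph{blocks}. Its \emph{block graph} joins two blocks when they share a point. For large $v$ this graph is strongly regular, with parameters that depend only on $\Gamma$ and $m$. In particular $\mu=m^2$ in the Steiner case and $\mu=m(m-1)$ in the transversal case.

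Neumaier \cite{neumaier} proved that, with finitely many exceptions for each $m$, every primitive SRG with smallest eigenvalue $-m$ is such a block graph. The value of $\mu$ decides the case and $N$ decides $v$. For $P$ as in Theorem~\ref{thm:main}, the SRGs with parameters $P$ are therefore exactly the block graphs of the designs on one graph $\Gamma$, which we now fix. A design has $N=\Theta(v^2)$ blocks, each point lies in $r=mN/v=\Theta(v)$ of them, and $k=m(r-1)$.

\section{A frame built from an expander}
\label{sec:upper}

We prove the upper bound in Theorem~\ref{thm:main}. Put
\begin{equation}
t=\Bigl\lfloor\Bigl(\frac{N}{32m^m\log N}\Bigr)^{1/m}\Bigr\rfloor,
\qquad \nu=\frac N{t^m},
\end{equation}
and write $[t]=\{1,\dots,t\}$. Since $m\ge3$, for large $N$ we have
\begin{equation}\label{eq:sparse}
r\,t^{1-m}=O(N^{-1/6}\log N)\le N^{-1/7}.
\end{equation}

\subsection{Labeling the points}

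Order the points of each block arbitrarily. Given a labeling $f$ of the points by $[t]$, the \emph{type} of the block $(u_1,\dots,u_m)$ is $(f(u_1),\dots,f(u_m))$.

\begin{lemma}\label{lem:types}
There is a constant $C_1\ge2$ such that, for large $N$, every design has a labeling in which each $a\in[t]^m$ is the type of at least $\nu/C_1$ and at most $C_1\nu$ blocks.
\end{lemma}

\begin{proof}
By averaging, there is a map $\tau$ from the points to $[m]$ such that at least $N/m^m$ blocks satisfy $\tau(u_i)=i$ for all $i$. Call these blocks aligned. Now choose the labels independently and uniformly.

Fix $a$. The set $\{u:f(u)=a_{\tau(u)}\}$ contains each point independently with probability $1/t$, and every aligned block inside it has type $a$. The number $Z$ of these blocks has mean $\mathbb EZ\ge\nu/m^m\ge32\log N$. Janson's inequality \cite[Theorem~2.14]{jlr} states that
\[
\Pr(Z\le\mathbb EZ/2)\le\exp\bigl(-(\mathbb EZ)^2/8\bar\Delta\bigr).
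\]
Here $\bar\Delta$ sums, over ordered pairs of equal or intersecting aligned blocks, the probability that both lie in the set. Distinct blocks share at most one point, so $\bar\Delta\le(1+mrt^{1-m})\mathbb EZ\le2\mathbb EZ$. The probability above is thus at most $N^{-2}$.

For the upper estimate, blocks through a given point are disjoint away from it. The probability that $14$ of them have type $a$ is at most $(rt^{1-m})^{14}\le N^{-2}$. With $g=\lceil6\nu\rceil$, the probability that $g$ pairwise disjoint blocks have type $a$ is at most
\[
\binom Ng t^{-mg}\le(e\nu/g)^g\le2^{-g}\le N^{-2}.
\]
There are at most $N$ types and $O(\sqrt N)$ points, so some labeling avoids all these events. Each block of type $a$ meets a maximal disjoint family of such blocks. Hence there are at most $13mg$ of them, and at least $\nu/(2m^m)$.
\end{proof}

\subsection{The frame}

Choose an even constant $d$ with $\gamma=3/\sqrt d\le C_1^{-2}$. For all large $t$, Alon \cite{alon} constructs in polynomial time a $d$-regular graph $\Lambda$ on $[t]$ whose nontrivial eigenvalues have absolute value at most $\gamma d$.

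Give each of the $N$ vertices an \emph{address} in $[t]^m$, using each address $\lfloor\nu\rfloor$ or $\lceil\nu\rceil$ times. The \emph{palette} of a vertex with address $(a_1,\dots,a_m)$ is the set of labels adjacent in $\Lambda$ to at least one $a_i$. The frame is
\begin{equation}\label{eq:frame}
x_{i,j}=0\quad\text{if $i$ and $j$ have disjoint palettes.}
\end{equation}
If the palette of $j$ meets that of $i$, then some coordinate of the address of $j$ lies in a set of at most $md^2$ labels determined by $i$. Each row therefore has at most
\[
m^2d^2t^{m-1}\lceil\nu\rceil=O(N/t)
\]
free entries, as Theorem~\ref{thm:main} requires.

\begin{lemma}
The frame \eqref{eq:frame} is lossless.
\end{lemma}

\begin{proof}
Label a design as in Lemma~\ref{lem:types}. A block of type $b$ is \emph{compatible} with a vertex of address $a$ if $a_i$ is adjacent to $b_i$ for all $i$, that is, if $a$ and $b$ are adjacent in the tensor power $\Lambda^{\otimes m}$. It suffices to match the blocks bijectively to compatible vertices. Indeed, if two blocks share a point $u$, then $f(u)$ lies in the palettes of both images.

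Suppose there is no such matching. By K\"onig's theorem, there are a set of blocks and a set of vertices, of total size greater than $N$, with no compatible pair between them. Let $X$ and $Y$ be their sets of types and addresses. The blocks with type in $X$ outnumber the vertices with address outside $Y$. Likewise, the vertices with address in $Y$ outnumber the blocks with type outside $X$. Hence
\[
C_1^2|X|>t^m-|Y|,\qquad C_1^2|Y|>t^m-|X|.
\]
The nontrivial eigenvalues of $\Lambda^{\otimes m}$ have absolute value at most $\gamma d^m$, and no edge joins $X$ to $Y$. The expander mixing lemma gives
\[
|X||Y|\le\gamma^2(t^m-|X|)(t^m-|Y|)<\gamma^2C_1^4|X||Y|,
\]
contradicting the choice of $\gamma$.
\end{proof}

\section{No lossless frame is smaller}
\label{sec:lower}

We first show that any embedding in a sparse universal graph confines most blocks to small sets of points, and that there are few possible systems of such sets. We then build a design that fits none of them.

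\subsection{From embeddings to sets of points}

For a graph $U$, a map $\rho$ from the points to $V(U)$, and a vertex $z$ of $U$, define
\[
R_\rho(z)=\{u:\rho(u)\text{ is equal or adjacent to }z\}.
\]

\begin{lemma}\label{lem:rho}
If $\iota$ embeds the block graph of a design in $U$, there is a map $\rho$ such that $B\subseteq R_\rho(\iota(B))$ for every block $B$, and
\begin{equation}\label{eq:rho}
\sum_z|R_\rho(z)|\le v+\frac{2m\,|E(U)|}{r}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\rho(u)$ be a vertex of least degree among the images of the $r$ blocks through $u$. These images are pairwise adjacent, which gives the inclusion. Moreover,
\[
\sum_u\deg\rho(u)\le\frac1r\sum_u\sum_{B\ni u}\deg\iota(B)\le\frac{2m\,|E(U)|}r ,
\]
and the left side of Eq.~\eqref{eq:rho} equals $\sum_u(1+\deg\rho(u))$.
\end{proof}

\begin{lemma}\label{lem:key}
There is a constant $c_1>0$ such that the following holds for large $N$. Put $s=c_1(v^{m-2}\log v)^{1/m}$ and $M=\lceil N/2\rceil$. Given at most $\exp(v^{3/2})$ lists $(R_1,\dots,R_M)$ of sets of at most $s$ points, there is a design such that no list admits distinct blocks $B_1\subseteq R_1,\dots,B_M\subseteq R_M$.
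\end{lemma}

\begin{proof}[Lower bound in Theorem~\ref{thm:main}, given Lemma~\ref{lem:key}]
Let $U$ be universal with $N$ vertices and at most $\varepsilon N^{2-1/m}(\log N)^{1/m}$ edges. If $\varepsilon$ is a small enough constant, the right side of Eq.~\eqref{eq:rho} is at most $Ns/2$. For each $\rho$ satisfying Eq.~\eqref{eq:rho}, we can then choose $M$ vertices $z$ with $|R_\rho(z)|\le s$ and list their sets. This gives at most $N^v\le\exp(v^{3/2})$ lists.

Take the design provided by Lemma~\ref{lem:key}. An embedding of its block graph in $U$ uses every vertex. Lemma~\ref{lem:rho} therefore supplies distinct blocks inside all the sets of one list, a contradiction.

Finally, a lossless frame sets at most $Nk/2=O(N^{3/2})$ variables to one. This is negligible compared with $N^{2-1/m}$.
\end{proof}

\subsection{Random greedy designs}
\label{subsec:process}

Put $q=\binom m2$. Starting from $\Gamma_0=\Gamma$, choose a clique of $\Gamma_i$ uniformly at random and delete its edges to obtain $\Gamma_{i+1}$. The graph $\Gamma_i$ has $qNp_i$ edges, where $p_i=1-i/N$. We run the process for
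\[
T=\lfloor(1-v^{-\alpha})N\rfloor
\]
steps, with $\alpha>0$ a small constant. Thus $v^{-\alpha}\le p_T\le2v^{-\alpha}$.

In the Steiner case put $n=v$, and let the only \emph{target} of a set $S$ of points be the set of all points. In the transversal case put $n=v/m$, and let the targets of $S$ be the classes disjoint from $S$. We call $\Gamma_i$ \emph{typical} if every set $S$ with $1\le|S|\le h$ has
\begin{equation}\label{eq:typical}
(1\pm\eta_i)\,n\,p_i^{|S|},\qquad \eta_i=v^{-1/4}p_i^{-C_2},
\end{equation}
common neighbors in each of its targets. The constants $h\ge m$ and $C_2$ are chosen in Appendix~\ref{app:process}, before $\alpha$. We take $\alpha$ so small that $\eta_T\le v^{-1/5}$ and $\alpha(2q+7)\le1/4$.

Let $D=n^{m-2}/(m-2)!$ in the Steiner case and $D=n^{m-2}$ in the transversal case. Suppose that $\Gamma_i$ is typical. Adding one point at a time shows that each edge lies in $(1+O(\eta_i))Dp_i^{q-1}$ cliques. The total number of cliques is therefore
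\begin{equation}\label{eq:Q}
Q_i=(1+O(\eta_i))\,NDp_i^q .
\end{equation}
Two distinct edges lie together in at most $v^{m-3}=O(\eta_iDp_i^{q-1})$ cliques. So, for any $\ell\le\max(h,q)$ given edges of $\Gamma_i$, the next clique contains at least one of them with probability
\begin{equation}\label{eq:kill}
(1+O(\eta_i))\,\frac{\ell}{Np_i}.
\end{equation}
The implied constants here do not depend on $C_2$ or $\alpha$.

\begin{lemma}\label{lem:process}
If $\alpha$ is small enough, then $\Gamma_0,\dots,\Gamma_T$ are all typical with probability $1-o(1)$. Whenever they are, the $T$ chosen cliques extend to a design.
\end{lemma}

The proof is in Appendix~\ref{app:process}. From now on, all random sequences are frozen at the first index at which $\Gamma_i$ is not typical.

\subsection{Proof of Lemma~\ref{lem:key}}

Fix $\alpha$ as above, and choose $c_1$ so that
\begin{equation}\label{eq:c1}
s^m/D\le(\alpha/4)\log v.
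\end{equation}
Fix one list. We show that the process leaves many of its sets essentially empty, with a failure probability small enough for a union bound over all lists.

\paragraph*{Heavy cliques.}
Put $L=v^{\alpha(q+3)}$. A clique is \emph{heavy} if it lies in $R_j$ for more than $L$ indices $j$, and \emph{light} otherwise. There are at most $Ns^m/L$ heavy cliques. By Eqs.~\eqref{eq:Q} and \eqref{eq:c1}, each step chooses one with conditional probability at most $v^{-2\alpha}$. By Azuma's inequality, at most $Nv^{-\alpha}$ heavy cliques are chosen, except with probability $\exp(-\Omega(Nv^{-2\alpha}))$.

\paragraph*{A submartingale.}
Let $a_j(i)$ be the number of light cliques of $\Gamma_i$ inside $R_j$, and put $\psi_i=2/(Dp_i^{q-1})$. Define
\[
\Phi_j(i)=\exp\bigl(-\psi_ia_j(i)\bigr)
\]
if none of the first $i$ chosen cliques is a light clique inside $R_j$, and $\Phi_j(i)=0$ otherwise. By Eq.~\eqref{eq:c1}, the sum $\Phi=\sum_j\Phi_j$ satisfies
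\begin{equation}\label{eq:start}
\Phi(0)\ge\tfrac12Nv^{-\alpha/2}.
\end{equation}

We claim that each $\Phi_j$ is a submartingale. Suppose that $\Gamma_i$ is typical and $\Phi_j(i)>0$. Let $\mathcal A$ be the set of the $a=a_j(i)$ light cliques of $\Gamma_i$ inside $R_j$. Let $K$ be the next clique, and let $\kappa_j$ count the members of $\mathcal A$ that share an edge with $K$. Write $\delta=\psi_{i+1}-\psi_i>0$. Then
\begin{align}
\frac{\Phi_j(i+1)}{\Phi_j(i)}
&=\mathbf 1_{K\notin\mathcal A}\exp(\psi_{i+1}\kappa_j-\delta a)\notag\\
&\ge1-\mathbf 1_{K\in\mathcal A}+\psi_i\kappa_j\mathbf 1_{K\notin\mathcal A}-\delta a.
\label{eq:drift}
\end{align}
Set $\omega=a\psi_i/(Np_i)$. Equation~\eqref{eq:Q} and the definition of $\psi_i$ give
\[
\Pr(K\in\mathcal A)=(\tfrac12+o(1))\omega,\qquad
\delta a=(q-1+o(1))\omega.
\]
By Eq.~\eqref{eq:kill}, a given member of $\mathcal A$ shares an edge with $K$ with probability $(q+o(1))/(Np_i)$. Choices of $K$ inside $\mathcal A$ contribute at most $qs^{m-2}/Q_i$ to this probability. That contribution is $o(1/(Np_i))$, because
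\[
\frac{s^{m-2}}{Dp_i^{q-1}}=O\bigl(v^{-2(m-2)/m+\alpha q}\log v\bigr)=o(1).
\]
Hence $\mathbb E[\psi_i\kappa_j\mathbf 1_{K\notin\mathcal A}]=(q+o(1))\omega$. The right side of Eq.~\eqref{eq:drift} thus has conditional mean $1+(\frac12+o(1))\omega\ge1$, which proves the claim.

\paragraph*{Bounded increments.}
One step sets at most $L$ of the $\Phi_j$ to zero, and each of them is at most one. Since $e^{-x}$ is $1$-Lipschitz for $x\ge0$, every other nonzero $\Phi_j$ changes by at most $\psi_{i+1}\kappa_j+\delta a_j(i)$. A light clique is counted for at most $L$ indices, so
\[
\sum_j\kappa_j=O(LDp_i^{q-1}),\qquad \sum_ja_j(i)\le LQ_i.
\]
As $\delta=O(\psi_i/(Np_i))$, the increment of $\Phi$ is $O(L)$. Azuma's inequality and Eq.~\eqref{eq:start} give
\[
\Pr\bigl(\Phi(T)<\tfrac14Nv^{-\alpha/2}\bigr)\le\exp\bigl(-\Omega(Nv^{-\alpha}/L^2)\bigr).
\]

\paragraph*{All lists at once.}
Both failure probabilities are $\exp(-\Omega(v^{7/4}))$, because $\alpha(2q+7)\le1/4$. With positive probability, then, the process stays typical and neither failure occurs for any list. Extend such an outcome to a design by Lemma~\ref{lem:process}.

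For each list, at least $\Phi(T)\ge\frac14Nv^{-\alpha/2}$ of the sets $R_j$ contain no chosen light clique. These sets can contain only chosen heavy cliques and blocks of the completion. There are at most $3Nv^{-\alpha}$ such blocks, which for large $v$ is too few to give each of these sets its own block. \hfill$\square$

\section{A dense family in which little can be fixed}
\label{sec:dense}

The saving in Theorem~\ref{thm:main} does not extend to all parameter sets.

\begin{theorem}\label{thm:dense}
Let $n\ge4$ be the order of a Hadamard matrix, let $N=n^2$, and let
\[
P=\Bigl(n^2,\ \frac{n(n-1)}2,\ \frac{n(n-2)}4,\ \frac{n(n-2)}4\Bigr).
\]
Every lossless frame for $P$ fixes $O(N^{3/2}\log N)$ variables, with an absolute implied constant. In particular $\varphi(P)=(1-o(1))\binom N2$.
\end{theorem}

\begin{proof}
We use a construction going back to Wallis and Kharaghani \cite{wallis,kharaghani}. Let $W$ be a Hadamard matrix indexed by $\{0,\dots,n-1\}$ whose column $0$ is all ones. A one-factorization of $K_n$ gives a symmetric Latin square $\circ$ on this set with $i\circ i=0$. For any signs $\epsilon_{ij}=\epsilon_{ji}$ with $\epsilon_{ii}=1$, put
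\[
H_{(i,a),(j,b)}=\epsilon_{ij}\,W_{a,\,i\circ j}\,W_{b,\,i\circ j}.
\]
This matrix is symmetric with unit diagonal. Orthogonality of the rows and of the columns of $W$ gives $H^2=N\mathsf I$ and $H\mathbf 1=n\mathbf 1$. With $\mathsf J$ the all-ones matrix, $(\mathsf J-H)/2$ is therefore the adjacency matrix of an SRG $G_\epsilon$ with parameters $P$. Call $i$ the \emph{group} of the vertex $(i,a)$.

Suppose that a lossless frame fixes $K$ variables. We may assume that $K\ge Nn$ and that $n$ is large. For each $\epsilon$, choose a bijection from the vertices of the frame to those of $G_\epsilon$ that respects the fixed values.

Sample $g=\lfloor n/4\rfloor$ vertices of the frame independently and uniformly. Call a pair of samples \emph{useful} if its variable is fixed, its two images lie in different groups, and no other sample has its image in either group. For each $\epsilon$, a given pair of samples is useful with probability at least
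\[
\frac{2K-Nn}{N^2}\Bigl(1-\frac2n\Bigr)^{g-2}\ge\frac K{2N^2}.
\]
We can therefore fix the sample so that, for uniformly random $\epsilon$, the number $Z$ of useful pairs has mean at least $\binom g2K/(2N^2)$.

There are at most $N^g$ possibilities $\sigma$ for the images of the sample, and $\sigma$ determines the useful pairs and their number $z(\sigma)$. The adjacencies on these pairs are governed by distinct signs $\epsilon_{ij}$. So, for a fixed $\sigma$, they all agree with the frame with probability $2^{-z(\sigma)}$. Summing over $\sigma$ gives $\mathbb E\,2^Z\le N^g$, and Jensen's inequality gives $\mathbb EZ\le g\log_2N$. Hence $K\le4N^2\log_2N/(g-1)$.
\end{proof}

\section{Discussion and Conclusions}
\label{sec:discussion}

The reach of variable fixing depends strongly on the parameters. For large realizable primitive parameter sets with fixed smallest eigenvalue $-m\le-3$, it saves a power of $N$, and Theorem~\ref{thm:main} gives the exact order. By complementation, the same order holds when the second largest eigenvalue is $m-1$. For the parameters of Theorem~\ref{thm:dense}, the three-row frame of Ref.~\cite{source} already has the optimal leading term.

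These results are asymptotic, and our constants are very large. They give no saving for a single small instance such as Conway's $99$-graph problem. The lower bounds concern lossless fixing of edge variables and, in Corollary~\ref{cor:aux}, the quadratization with one variable per product. They do not restrict other encodings. A Latin square, for example, can be described directly by $N^{3/2}$ indicator variables.

The number of entries that can be fixed in the dense case remains undetermined. For the parameters of Theorem~\ref{thm:dense} it lies between $\Omega(N)$ and $O(N^{3/2}\log N)$. It would also be interesting to determine $\varphi(P)$ when $m$ grows with $N$.

\appendix

\section{Proof of Lemma~\ref{lem:process}}
\label{app:process}

\subsection{Completion}

We use Keevash's decomposition theorems \cite[Theorem~1.4]{k1} and \cite[Theorem~1.7]{k2} in the following special case. There are constants $h\ge m$, $A$ and $\alpha_0>0$ for which the following holds when $v$ is large. Let $\Gamma'\subseteq\Gamma$ have a fraction $p$ of the edges, with $v^{-\alpha_0}\le p\le1/2$. Suppose that every set $S$ with $1\le|S|\le h$ has $(1\pm p^A)np^{|S|}$ common neighbors in each target. In the Steiner case, suppose that $q$ divides the number of edges and $m-1$ divides every degree. In the transversal case, suppose that all pairs of classes span equally many edges, and that each point has equally many neighbors in each of the other classes. Then the edges of $\Gamma'$ can be partitioned into cliques.

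The divisibility and balance conditions hold for $\Gamma$, since $P$ is realizable, and deleting a clique preserves them. For small $\alpha$ we have $p_T\ge v^{-\alpha_0}$ and $\eta_T\le v^{-1/5}\le p_T^A$. A typical $\Gamma_T$ can therefore be partitioned into cliques, which completes the design.

\subsection{Typicality}

The argument is the usual one for removal processes \cite{bfl,k3}. Fix a set $S$ of size $\ell\le h$ and a target. Let $Y_i$ be the number of common neighbors of $S$ in the target at step $i$, and put $X_i=Y_i/(np_i^\ell)$.

Suppose that $\Gamma_i$ is typical. A common neighbor is lost exactly when one of its $\ell$ edges to $S$ is deleted. By Eq.~\eqref{eq:kill},
\[
\mathbb E[Y_i-Y_{i+1}\mid\Gamma_i]=(1+O(\eta_i))\frac{\ell Y_i}{Np_i}.
\]
Also $(p_i/p_{i+1})^\ell=1+\ell/(Np_i)+O((Np_i)^{-2})$. The main terms cancel, and
\[
\bigl|\mathbb E[X_{i+1}-X_i\mid\Gamma_i]\bigr|=O\bigl(\eta_i/(Np_i)\bigr),
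\]
with a constant independent of $C_2$. Since $\eta_{i+1}-\eta_i\ge C_2\eta_i/(Np_i)$, a large choice of $C_2$ makes both frozen sequences
\[
Z_i^\pm=\pm(X_i-1)-\eta_i
\]
supermartingales. They start below $-v^{-1/4}/2$, because $X_0=1-O(1/v)$.

Every lost neighbor belongs to the deleted clique, so $|Y_{i+1}-Y_i|\le m$. The increments of $Z^\pm$ are thus $O(v^{-1+\alpha h})$ in absolute value. Their conditional mean absolute value is $O(1/(Np_i))=O(v^\alpha/N)$. Hence the conditional variances sum to $O(v^{-1+\alpha(h+1)})$.

Freedman's inequality \cite{freedman} states that a supermartingale with increments at most $b$ and total conditional variance at most $V$ ever rises by $a$ with probability at most $\exp(-a^2/(2V+2ab))$. If $\alpha(h+1)\le1/4$, the probability that $Z^\pm$ ever becomes positive is therefore $\exp(-\Omega(v^{1/4}))$. A first failure of Eq.~\eqref{eq:typical} makes one of these $O(v^h)$ sequences positive, and a union bound finishes the proof. \hfill$\square$

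\section{Proof of Theorem~\ref{thm:spare}}
\label{app:spare}

\subsection{Upper bound}

Let $t$ now be the least power of two with $t^m\ge N$, and let $J$ be the least integer with $2^J\ge\log N$. For $0\le j\le J$, a \emph{box} of level $j$ is a product of $m$ dyadic intervals of length $2^j$ in $[t]$. Under inclusion, the boxes form $2^m$-ary trees with roots at level $J$.

Let $c$ be a large integer constant. Place $c$ vertices in each box of level $j<J$, and $c\lceil\log N\rceil$ vertices in each root. The palette of a vertex is the union of the $m$ intervals of its box. Join two vertices when their palettes meet.

If level $j$ has $N_j$ vertices, then $\sum_j2^jN_j=O(N)$. In particular there are $O(N)$ vertices. A vertex of level $j$ is adjacent to at most a fraction $m^22^j/t$ of the vertices of each level $j'\le j$. The number of edges is therefore $O(N^2/t)=O(N^{2-1/m})$.

Label the points of a design independently and uniformly by $[t]$. It suffices to send the blocks to distinct vertices whose boxes contain their types. If Hall's condition fails, it fails within one tree. There is then a subtree, consisting of the root and $\ell\ge1$ other nodes, whose boxes of level zero contain the types of more than $c(\ell+\log N)$ blocks.

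We have $r(2^J/t)^{m-1}\le N^{-1/7}$. As in Lemma~\ref{lem:types}, with probability $1-o(1)$ no point lies in $14$ blocks with types in the same root box. In that event, the blocks above include
\[
g=\lceil c(\ell+\log N)/(13m)\rceil
\]
pairwise disjoint ones. For a given subtree and large $c$, this has probability at most
\[
\binom Ng\Bigl(\frac{\ell}{t^m}\Bigr)^g\le\Bigl(\frac{e\ell}g\Bigr)^g\le e^{-g}.
\]
Listing the children of each node shows that there are at most $t^m2^{2^m(\ell+1)}$ such subtrees. For large $c$, the sum over $\ell$ is $o(1)$. The required embedding therefore exists.

\subsection{Lower bound}

Suppose that $U$ is universal and has at most $\varepsilon N^{2-1/m}$ edges, with $\varepsilon$ a small constant. After deleting isolated vertices, it has at most $N^2$ vertices. Let $\sigma$ be the right side of Eq.~\eqref{eq:rho}. For each $\rho$ satisfying that inequality, let $\mathcal T_\rho$ be the set of cliques contained in some $R_\rho(z)$ of size at most $2\sigma/N$. Then
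\[
|\mathcal T_\rho|\le(2\sigma/N)^{m-1}\sigma=O(\varepsilon^m)\,ND.
\]
Fewer than $N/2$ vertices have $|R_\rho(z)|>2\sigma/N$. By Lemma~\ref{lem:rho}, every design thus has at least $N/2$ blocks in some $\mathcal T_\rho$.

Run the process of Sec.~\ref{subsec:process}. In the first $\lceil3N/4\rceil$ steps we have $p_i\ge1/5$. For small $\varepsilon$, Eq.~\eqref{eq:Q} shows that each of these steps chooses a member of a given $\mathcal T_\rho$ with conditional probability at most $1/10$. By Azuma's inequality, more than $N/5$ of them do so with probability $\exp(-\Omega(N))$. There are at most $N^{2v}=\exp(o(N))$ maps $\rho$. Lemma~\ref{lem:process} therefore yields a design with at most $N/5+N/4<N/2$ blocks in every $\mathcal T_\rho$, a contradiction. \hfill$\square$

\end{document}
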